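# The number of particles needed by the coupled conditional backward sampling particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a strong mixing condition, Lee, Singh and Vihola (2020) showed that the coupling time $\tau$ of the index-coupled conditional backward sampling particle filter satisfies $\mathbb P(\tau>k)\le\alpha^T\beta^{-k}$, for any $\alpha,\beta>1$, once the number of particles exceeds a threshold independent of the time horizon $T$. Their argument needs a threshold exponential in $1/\epsilon$, where $\epsilon$ is the mixing constant. We show that, with time-uniform mixing constants, the smallest valid threshold has exact order $\beta\epsilon^{-9/2}$, for fixed $\alpha$ and for $\beta$ bounded away from one. The upper bound allows potentials that depend on two consecutive states, and any coupling of the individual particle moves. The lower bound comes from an explicit time-periodic model on the unit interval, in which uncoupled particles move independently. It concerns the geometric tail of $\tau$, rather than its typical size.

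## 1. Introduction

The conditional particle filter of Andrieu, Doucet and Holenstein (2010) is a Markov kernel for hidden Markov model smoothing. Its known guarantees over a horizon $T$ call for a number of particles $N$ of order $T$ (Lindsten, Douc and Moulines, 2015; Andrieu, Lee and Vihola, 2018). With backward sampling (Whiteley, 2010) it becomes the conditional backward sampling particle filter (CBPF), which can be run with a fixed $N$.

Chopin and Singh (2015) coupled two conditional particle filters through their resampling indices. Jacob, Lindsten and Schön (2020) combined this coupling with the method of Glynn and Rhee (2014) to obtain unbiased smoothing estimators. Lee, Singh and Vihola (2020), henceforth LSV, added index-coupled backward sampling and called the result the CCBPF. Their Theorem 6 bounds its coupling time by $\alpha^T\beta^{-k}$ for all $N$ above a threshold $N_0(\epsilon,\alpha,\beta)$, where $\epsilon$ is a strong mixing constant.

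This threshold decides when the guarantee applies, and LSV leave its size open. Their proof needs coupled particles to survive for about $1/\epsilon$ steps, and its estimate loses a constant factor at each step (their Lemmas 14–15 and Remark 16). It therefore requires $N$ exponential in $1/\epsilon$.

Karjalainen, Lee, Singh and Vihola (2023b) later proved an $O(\log T)$ mixing time for the CBPF, using a different coupling which costs $O(N^2)$ per time step. That result also has an unquantified threshold. The related forgetting bound of Karjalainen et al. (2023a, Theorem 3.11) has a threshold of degree eight in the mixing ratio of the transitions. The loss of coupled particles under index coupling is discussed by Sen, Thiery and Jasra (2018) and Jasra and Yu (2020). We know of no earlier polynomial upper bound on $N_0$, and of no matching lower bound.

We prove that $N_0$ has exact order $\beta\epsilon^{-9/2}$ when the mixing constants are time-uniform (Theorem 2). The exponent arises as follows. Starting from the first disagreement of the two references, the fraction of uncoupled particles after $t$ steps is at most of order $t^2\epsilon^{-3/2}/N$. A disagreement in the backward pass can last for about $1/\epsilon$ steps. Summing over $t\le1/\epsilon$ gives $\epsilon^{-9/2}/N$ (Theorem 3).

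It is not obvious that one model can be extremal in both respects, because the events that make a filter noisy also make it forget. We construct such a model, with independent moves for uncoupled particles, by spacing these events about $\epsilon^{-1/2}$ steps apart (Theorem 4).

## 2. Notation and preliminaries

We write $a{:}b$ for $a,\dots,b$, and $\mu(f)$ for $\int f\,\mathrm d\mu$. The letters $c,C$ denote positive absolute constants that may change between appearances. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

The target density on $\mathsf X^T$ is
$$\pi_T(x_{1:T})\propto\prod_{t=1}^TQ_t(x_{t-1},x_t),\qquad Q_t:=M_tG_t,$$
where $M_t$ are transition densities and $G_t$ are potentials. Here $x_0$ is a dummy state, on which $M_1$ and $G_1$ do not depend. We also regard $Q_t$ as an integral operator.

**Assumption 1** (Strong mixing). There are $\delta,m\in(0,1]$ such that
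$$\inf G_t\ge\delta\sup G_t>0\quad(t=1{:}T),\qquad \inf M_t\ge m\sup M_t>0\quad(t=2{:}T),$$
with finite suprema. Denote $q:=\delta m$ and $\epsilon:=\delta q=\delta^2m$.

This $\epsilon$ is the constant of LSV, with each of its three ratios replaced by a lower bound that is uniform in time. Rescaling $G_t$ does not change the algorithm, so we may assume that
$$\delta\le G_t\le1,\qquad q\nu_t(y)\le Q_t(x,y)\le\nu_t(y),\tag{1}$$
where $\nu_1=Q_1$ and $\nu_t=\sup M_t$ for $t\ge2$.

For probability vectors $w,\tilde w$, let $\mathrm{CRes}(w,\tilde w)$ be a maximal coupling. It has marginals $w$ and $\tilde w$, and gives mass $w^i\wedge\tilde w^i$ to $(i,i)$. Quantities with a tilde refer to the second filter and are defined symmetrically.

**Algorithm 1** (CCBPF with $N\ge2$ particles).

1. Store the two reference trajectories in $X^1_{1:T}$ and $\tilde X^1_{1:T}$, and set $I_t^1=\tilde I_t^1=1$. At time 0 all particles equal $x_0$ and have weight $\omega_0^j=1$.
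2. For $t=1{:}T$, and independently for $j=2{:}N$, draw $(I_t^j,\tilde I_t^j)\sim\mathrm{CRes}(w_{t-1},\tilde w_{t-1})$. Draw $X_t^j\sim M_t(X_{t-1}^{I_t^j},\cdot)$ and $\tilde X_t^j\sim M_t(\tilde X_{t-1}^{\tilde I_t^j},\cdot)$, taking them equal if the two parents are equal. The weights, for $j=1{:}N$, are
$$\omega_t^j=G_t(X_{t-1}^{I_t^j},X_t^j),\qquad\Omega_t=\sum_j\omega_t^j,\qquad w_t^j=\omega_t^j/\Omega_t.$$
3. Draw $(J_T,\tilde J_T)\sim\mathrm{CRes}(w_T,\tilde w_T)$. For $t=(T-1){:}1$, draw $(J_t,\tilde J_t)$ by applying CRes to $B_t(X_{t+1}^{J_{t+1}},\cdot)$ and $\tilde B_t(\tilde X_{t+1}^{\tilde J_{t+1}},\cdot)$, where $B_t(y,i)\propto w_t^iQ_{t+1}(X_t^i,y)$.
4. Output $(X_t^{J_t})_{t=1:T}$ and $(\tilde X_t^{\tilde J_t})_{t=1:T}$.

When the parents in step 2 differ, the two moves may be coupled by any kernel depending on $t$ and the parents. This includes common random numbers. We speak of *independent moves* when they are drawn independently. By (1),
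$$qw_t^i\le B_t(y,i)\le w_t^i/q.\tag{2}$$

Let $(S_k,\tilde S_k)$ be the iterates of Algorithm 1, and let $\tau:=\inf\{k\ge1:S_k=\tilde S_k\}$. Equal references produce equal outputs.

## 3. Convergence of the CCBPF

Define $N_0(\epsilon,\alpha,\beta)$ as the least integer $N_0\ge2$ such that
$$\mathbb P(\tau>k)\le\alpha^T\beta^{-k}\qquad\text{for all }k\ge1\tag{3}$$
whenever $N\ge N_0$. The bound is required for every $T$, every model satisfying Assumption 1 with $\delta^2m\ge\epsilon$, every coupling of the moves and every initial pair.

**Theorem 2.** *For any $\alpha>1$ and $\beta_0>1$ there are constants $c(\beta_0)>0$ and $C(\alpha)<\infty$ such that, for all $\epsilon\in(0,1]$ and $\beta\ge\beta_0$,*
$$c(\beta_0)\,\beta\,\epsilon^{-9/2}\le N_0(\epsilon,\alpha,\beta)\le C(\alpha)\,\beta\,\epsilon^{-9/2}.$$

This follows from the next two results, which are proved in Sections 4 and 5.

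**Theorem 3.** *Suppose Assumption 1 holds and $0<\lambda\le q/4$. For all $N\ge2$ and $k\ge1$, every coupling of the moves and every initial pair,*
$$\mathbb P(\tau>k)\le e^{\lambda T}\Big(\frac{C}{N\delta^3q^{3/2}\lambda^3}\Big)^k.$$

**Theorem 4.** *For every sufficiently large power of two $\ell$, there is a time-periodic model on $[0,1)$ which satisfies Assumption 1 with $\delta=1/12$ and $m=\ell^{-2}$, and has the following properties. Use independent moves, start from two trajectories that differ at every time, and let $\varrho:=\liminf_{k\to\infty}\mathbb P(\tau>k)^{1/k}$.*

*(i) For all $N\ge\ell^9$, we have $\varrho\ge c\ell^9/N$ for some $T=O(\ell^2\log\ell)$.*

*(ii) For each $\beta>1$ there is $c_\beta>0$ such that, if $\ell$ is large enough depending on $\beta$ and $N=\lceil c_\beta\ell^9\rceil$, then $\varrho>1/\beta$ for some $T=O(\ell^2\log\ell)$.*

*Proof of Theorem 2.* For the upper bound, take $\lambda=q\,(\tfrac14\wedge\log\alpha)$ in Theorem 3 and use $\delta^3q^{9/2}\ge\epsilon^{9/2}$.

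For the lower bound, note that (3) fails if $\varrho>1/\beta$. When $\epsilon$ is small, take the largest $\ell$ with $\ell^{-2}/144\ge\epsilon$, so that $\ell^9\asymp\epsilon^{-9/2}$. Part (ii) of Theorem 4 gives $N_0\ge c_{\beta_0}\ell^9$ for all $\beta\ge\beta_0$. Part (i) gives $N_0\gtrsim\beta\ell^9$ once $\beta$ exceeds an absolute constant. Together these prove the claim for small $\epsilon$.

When $\epsilon$ is bounded away from zero, take $T=1$ and a constant potential. Then $\mathbb P(\tau>k)=N^{-k}$ for distinct references, so $N_0\ge\beta$. ∎

*Remark.* The bounds of LSV on the convergence of the CBPF and on its unbiased estimators are deduced from their coupling time bound. They therefore need only $N$ of order $\beta\epsilon^{-9/2}$. Likewise, for each $\rho>0$, order $\epsilon^{-9/2}$ particles ensure that $\mathbb P(\tau>\rho T)\to0$. We do not claim that the exponent is optimal for this weaker conclusion, or for the mixing of the CBPF itself.

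## 4. Coupling time of the CCBPF: upper bound

Put $n:=N-1$. We may assume $n\epsilon\ge1$, since Theorem 3 is trivial otherwise. Let $\mathcal F_t$ be generated by both forward passes up to time $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

### 4.1. A single filter

Let $\mu_t=\sum_jw_t^j\delta_{X_t^j}$, and let $\bar\mu_t\propto\mu_0Q_1\cdots Q_t$ be the exact filter. Given $\mathcal F_{t-1}$, the new pairs with $j\ge2$ are i.i.d., and
$$\mathbb E_{t-1}\big[\omega_t^j\varphi(X_t^j)\mathbb I\{I_t^j=i\}\big]=w_{t-1}^i\,Q_t\varphi(X_{t-1}^i).\tag{4}$$

Fix a horizon $s$ and a function $h_s>0$ with $\inf h_s\ge q\sup h_s$. We take $h_s=1$ unless stated otherwise. Set $h_{t-1}=Q_th_t$, so that $\inf h_t\ge q\sup h_t$ for all $t\le s$. Define
$$H_t^j:=\frac{\omega_t^jh_t(X_t^j)}{\mu_{t-1}(h_{t-1})}\le\bar H_t:=\frac{\sup h_t}{\delta\inf h_t}\le\frac1\epsilon,\qquad\langle\psi\rangle_t:=\frac{\sum_{j=1}^NH_t^j\psi^j}{\sum_{j=1}^NH_t^j}.$$
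Thus $\langle\psi\rangle_t=\sum_jw_t^jh_t(X_t^j)\psi^j/\mu_t(h_t)$, a formula that we also use at $t=0$. An omitted particle index means a generic $j\ge2$. By (4), $\mathbb E_{t-1}H_t=1$.

The first two lemmas are versions of standard local error and normalising constant estimates (cf. Del Moral, 2004; Cérou, Del Moral and Guyader, 2011). We prove them because their dependence on $\epsilon$ matters.

**Lemma 5.** *Let $\psi^j\in[0,1]$. Suppose that $\psi^1$ is $\mathcal F_{t-1}$-measurable, and that for $j\ge2$ the mark $\psi^j$ is a common $\mathcal F_{t-1}$-measurable function of the $j$th new pair and its ancestor indices. With $\bar\psi=\mathbb E_{t-1}[H_t\psi]$,*
$$\langle\psi\rangle_t=\bar\psi+\xi+R,\qquad\xi=\frac1n\sum_{j\ge2}H_t^j(\psi^j-\bar\psi),$$
*where $\mathbb E_{t-1}\xi=0$, $\mathbb E_{t-1}\xi^2\le\bar H_t\bar\psi/n$ and $\mathbb E_{t-1}|R|\le5\bar H_t/n$.*

*Proof.* The claims on $\xi$ follow from $\mathbb E_{t-1}[H_t(\psi-\bar\psi)^2]\le\bar\psi$. Put
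$$\hat H_t=\frac1n\sum_{j=1}^NH_t^j,\qquad x=\langle\psi\rangle_t-\bar\psi,\qquad A=\hat H_tx=\xi+\frac{H_t^1(\psi^1-\bar\psi)}n.$$
Then $x=A+A(1-\hat H_t)+x(1-\hat H_t)^2$ and $|x|\le1$. Since $\bar H_t\le n$, both $\mathbb E_{t-1}A^2$ and $\mathbb E_{t-1}(1-\hat H_t)^2$ are at most $2\bar H_t/n$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *If $g>0$ and $\inf g\ge q\sup g$, then*
$$\mathbb E\Big[\Big(\frac{\mu_r(g)}{\bar\mu_r(g)}-1\Big)^2\wedge1\Big]\lesssim\frac r{n\epsilon}.$$

*Proof.* Assume $r\le n\epsilon$. Take horizon $r$ and $h_r=g$, and let
$$\Pi_g:=\prod_{t=1}^r\hat H_t=\frac{\mu_r(g)}{\mu_0Q_1\cdots Q_rg}\prod_{t=1}^r\frac{\Omega_t}n.$$
We have $\mathbb E_{t-1}\hat H_t\ge1$ and $\mathbb E_{t-1}\hat H_t^2\le1+4/(n\epsilon)$. Hence $\mathbb E(\Pi_g-1)^2\le\mathbb E\Pi_g^2-1\lesssim r/(n\epsilon)$. Finally, $\mu_r(g)/\bar\mu_r(g)=\Pi_g/\Pi_1$, and for $x,y>0$,
$$|x/y-1|\wedge1\le2(|x-1|\wedge1)+2(|y-1|\wedge1).\tag{5}$$
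∎

For $f_s:\mathsf X\to[0,1]$, define $f_{t-1}=Q_t(h_tf_t)/h_{t-1}$ and
$$F_t:=\frac{\mu_t(h_tf_t)}{\mu_t(h_t)},\qquad\bar F:=\frac{\bar\mu_t(h_tf_t)}{\bar\mu_t(h_t)}.$$
The number $\bar F$ does not depend on $t$. By (4), Lemma 5 applies to $F_t$ with $\bar\psi=F_{t-1}$.

The next lemma is deterministic. Each term in its sum can be as large as $1/q$.

**Lemma 7.** *Let $h_s=1$ and $\Gamma_r:=\sup_xh_r(x)(f_r(x)-\bar F)^2/\bar\mu_r(h_r)$. Then $\sum_{r=0}^s\Gamma_r\le2q^{-3/2}$.*

*Proof.* Let $V_r=\bar\mu_r(h_r(f_r-\bar F)^2)/\bar\mu_r(h_r)\in[0,1/4]$. Fix $r<s$. Write $\mu,h,f$ for $\bar\mu_r,h_r,f_r$, and $Q,\nu,h',f'$ for the objects at time $r+1$. Set
$$W=\nu(h'),\qquad b=\frac{\nu(h'f')}W,\qquad v=\frac{\nu(h'(f'-b)^2)}W,\qquad g=(f-b)^2.$$
The conditional variance formula and (1) give
$$V_{r+1}-V_r=\frac1{\mu(h)}\iint\mu(\mathrm dx)Q(x,y)h'(y)\big(f'(y)-f(x)\big)^2\mathrm dy\ge\frac{qW(v+\mu(g))}{\mu(h)}.$$
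Also $qW\le h\le W$, and Jensen's inequality gives $hg\le Wv$.

Where $h>\sqrt q\,W$, we have $g\le v/\sqrt q$. Elsewhere, $h/\mu(h)\le1/\sqrt q$. Therefore
$$(\bar F-b)^2\le\frac{\mu(hg)}{\mu(h)}\le\frac{v+\mu(g)}{\sqrt q}.$$
It follows that $h(f-\bar F)^2\le2hg+2W(\bar F-b)^2\le4W(v+\mu(g))/\sqrt q$. Hence $\Gamma_r\le4q^{-3/2}(V_{r+1}-V_r)$. Sum over $r<s$, and use $\Gamma_s\le1$. ∎

### 4.2. The uncoupled particles

Let $U_t$ be the set of indices $j$ with $(X_t^j,\omega_t^j)\ne(\tilde X_t^j,\tilde\omega_t^j)$. Define
$$u_t:=\langle\mathbb I_{U_t}\rangle_t,\qquad v_t:=\mathbb E_{t-1}[H_t\mathbb I\{j\in U_t\}],\qquad\theta_t:=1\wedge\frac{\Omega_t}{\tilde\Omega_t}.$$
For $i\notin U_t$ we have $w_t^i\wedge\tilde w_t^i=\theta_tw_t^i$. A new pair is coupled if $I_t^j=\tilde I_t^j\notin U_{t-1}$. Hence
$$v_t\le u_{t-1}+(1-\theta_{t-1})(1-u_{t-1}).\tag{6}$$
Let $u_t^*$ be the maximum of $\mathbb Eu_r$ and $\mathbb Ev_r$ over $1\le r\le t$, over all horizons $s\in r{:}T$, and over both filters.

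**Lemma 8.** *For any references, $u_t^*\lesssim t^2/(n\delta^3q^{3/2})$.*

*Proof.* Put $d_t=\mathbb E|\Omega_t-\tilde\Omega_t|/n$. Since $\tilde\Omega_t\ge\delta N$, Lemma 5 and (6) give
$$u_t^*\le\frac{5t}{n\epsilon}+\frac1\delta\sum_{r<t}d_r.\tag{7}$$

To bound $d_t$, take $s=t-1$ and $f_s=Q_t1$, so that $\mathbb E_s\omega_t=F_s$. The difference $\omega_t^j-\tilde\omega_t^j$ is bounded by one and vanishes outside $U_t$. For $j\ge2$ we have $\mathbb P(j\in U_t)\le u_t^*/\delta$, because $H_t\ge\delta$ for horizon $t$. Thus
$$d_t\le\frac1n+\Big(\frac{u_t^*}{n\delta}\Big)^{1/2}+\mathbb E|F_s-\tilde F_s|.$$
We have $F_0=\tilde F_0$. By Lemma 5, $F_s-\tilde F_s$ is therefore a martingale plus remainders of total mean absolute value at most $10s/(n\epsilon)$. The $r$th martingale increment is an average of $n$ conditionally i.i.d. centred copies of $Y-\tilde Y$, where
$$Y=H_r\big(f_r(X_r)-F_{r-1}\big).$$

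Put $\rho=\mu_{r-1}(h_{r-1})/\bar\mu_{r-1}(h_{r-1})$ and
$$\mathcal E=(F_{r-1}-\bar F)^2+\big((\rho-1)^2\wedge1\big).$$
Lemma 6, applied to $h_{r-1}$ and $h_{r-1}f_{r-1}$, together with (5), gives $\mathbb E\mathcal E\lesssim t/(n\epsilon)$. We compare $Y$ with
$$\zeta:=\rho H_r(f_r(X_r)-\bar F)=\frac{\omega_rh_r(X_r)(f_r(X_r)-\bar F)}{\bar\mu_{r-1}(h_{r-1})},$$
which equals $\tilde\zeta$ on coupled pairs.

On $\{\rho\vee\tilde\rho\le2\}$ we have
$$\mathbb E_{r-1}(Y-\zeta)^2\le2\mathcal E/\epsilon,\qquad\zeta^2\le2H_r\Gamma_r/\delta.$$
The second bound uses $\bar\mu_{r-1}(h_{r-1})\ge\delta\bar\mu_r(h_r)$. On the complementary event $\mathcal E+\tilde{\mathcal E}\ge1$, and in any case $\mathbb E_{r-1}(Y-\tilde Y)^2\le4/\epsilon$. Consequently
$$\mathbb E(Y-\tilde Y)^2\lesssim\frac{\Gamma_ru_t^*}\delta+\frac t{n\epsilon^2}.$$
Summing over $r$ with Lemma 7 yields
$$d_t\lesssim\Big(\frac{u_t^*}{n\delta q^{3/2}}\Big)^{1/2}+\frac t{n\epsilon}.$$
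Insert this in (7), use that $u^*_t$ increases with $t$, and solve the resulting quadratic inequality for $(u_t^*)^{1/2}$. ∎

### 4.3. The backward pass

The next proof uses the martingale structure of backward particle approximations (cf. Del Moral, Doucet and Singh, 2010).

**Lemma 9.** *For any references, $\mathbb P(J_t\in U_t)\le2u_t^*+C/(n\delta q^3)$.*

*Proof.* Let $b_t^j=\mathbb I\{j\in U_t\}$, and for $r>t$ let $b_r^j=\sum_iB_{r-1}(X_r^j,i)b_{r-1}^i$. Then $\mathbb P(J_t\in U_t)=\mathbb Eb_r^{J_r}$ for every $r\ge t$.

Take $s=T\wedge(t+1+\lceil q^{-2}\rceil)$. By (4) and the definition of $B_{r-1}$, we have $\mathbb E_{r-1}[H_rb_r]=\langle b_{r-1}\rangle_{r-1}$. Lemma 5 gives
$$\mathbb E\langle b_s\rangle_s\le u_t^*+5(s-t)/(n\epsilon).$$
If $s=T$, the left side equals $\mathbb P(J_t\in U_t)$.

Otherwise it differs from this probability by at most the expected oscillation of $j\mapsto b_s^j$. By (2), $b_{t+1}\le w_t(U_t)/q$, and each further step contracts the oscillation by $1-q$. The oscillation is thus at most $q^{-1}e^{-1/q}w_t(U_t)\le w_t(U_t)$, whose mean is at most $u_t^*$. ∎

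*Proof of Theorem 3.* As in LSV, we follow the length $\kappa<T$ of the common initial segment of the references. Let $\kappa'$ be the same quantity for the outputs. The filters agree up to time $\kappa$. Lemmas 8 and 9 therefore apply conditionally on $\mathcal F_\kappa$, with time counted from $\kappa$.

Let $E_t$ be the complement of $\{J_t=\tilde J_t\notin U_t\}$, with $E_{T+1}=\emptyset$. Let $\sigma$ be the first time at which $w_t(U_t)\vee\tilde w_t(U_t)>1/2$, or $T+1$ if there is none.

On $E_{t+1}^c$, the two laws used to draw $(J_t,\tilde J_t)$ are proportional outside $U_t$. Hence
$$\mathbb P(E_t\cap E_{t+1}^c)\le\mathbb P(J_t\in U_t)+\mathbb P(\tilde J_t\in U_t).$$
Together with Markov's inequality, this shows that $p_t:=\mathbb P(E_t\cap E_{t+1}^c)+\mathbb P(\sigma=t)$ vanishes for $t\le\kappa$, and that for $\kappa<t\le T$,
$$p_t\lesssim\frac{(t-\kappa)^2}{n\delta^3q^{3/2}}+\frac1{n\delta q^3}.$$

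For $t<\sigma$, (2) shows that $E_t^c$ has probability at least $q/2$, given $\mathcal F_T$ and the later indices. Let $\mathcal R_t$ be the number of consecutive events $E_{t-1},E_{t-2},\dots$ that occur. On $\{t\le\sigma\}$, given $\mathcal F_T$ and the indices at times $t{:}T$, the mean of $e^{\lambda\mathcal R_t}$ is at most
$$\frac{q/2}{1-(1-q/2)e^\lambda}\le3.$$

If $\kappa'<T$, some $E_r$ with $r\le\kappa'+1$ occurs. Follow the run of consecutive events upwards from $r$. This gives $\kappa'+1\ge t-\mathcal R_t$ for some $t\le T$ such that either $t=\sigma$, or $t<\sigma$ and $E_t\cap E_{t+1}^c$ occurs. Thus
$$\mathbb E[e^{-\lambda\kappa'};\kappa'<T]\le3e^\lambda\sum_{t=\kappa+1}^Te^{-\lambda t}p_t\le\frac{C\,e^{-\lambda\kappa}}{N\delta^3q^{3/2}\lambda^3},$$
where the last step uses $\lambda\le q$. Iterate this inequality, and note that $e^{-\lambda\kappa}\ge e^{-\lambda T}$. ∎

## 5. Coupling time of the CCBPF: lower bound

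Throughout this section the moves are independent, $\ell=2^L$ is large, and $\gamma:=\ell^{-2}$.

### 5.1. The model

At each time, $[0,1)$ is cut into two or three intervals of equal length. These are the *types* $0,1$ or $0,1,2$. The kernel $M_t$ chooses a new type according to a matrix $P_t$, and then a uniform point in its interval. Except in (S3) below, a particle goes to each other available type with probability $\gamma$, and otherwise keeps its type. The density $M_1$ is uniform.

On the interval of type $a$, the potential equals $g_t(a)/2$ on the left half and $3g_t(a)/2$ on the right half. We leave the potentials unnormalised.

Each *period* starts with a *gap* of $\ell$ steps. During a gap there are two types, and $g_t$ alternates between $(1,2)$ and $(1,\frac12)$. The gap is followed by a *shock favouring type 1*, which has three phases.

- **(S1)** There are $L$ steps with two types and $g_t=(\frac12,1)$.
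- **(S2)** There are $L$ steps with three types and $g_t=(2,1,4)$.
- **(S3)** There is one step back to two types, in which type 2 moves as type 1 does. Here $g_t=(1,1/b_L)$, where $b_L=1+\sum_{k=1}^L4^{1-k}\in[2,\frac73]$.

The period ends with a *shock favouring type 0*, obtained by interchanging types 0 and 1. Its total length lies between $\ell$ and $2\ell$. Assumption 1 holds with $\delta=1/12$ and $m=\gamma$.

The *class* of type $a\in\{0,1\}$ is $a$. The class of type 2 is the favoured type.

In a shock, a fraction $\gamma$ of the particles founds type 2, which then grows to a constant share of the population. This creates large fluctuations. Phase (S1) first reduces the other class to a share of order $1/\ell$. As a result, the two classes exchange only a fraction $O(1/\ell)$ of their mass.

To make this precise, define $z_t=(1,2)$ at odd steps of a gap, and $z_t=(1,1)$ at even steps and at the ends of shocks. In a shock favouring type 1, define $z_t=(2^{-k},1)$ at step $k$ of (S1), and $z_t=(2^{k-L},1,4^{k-L})$ at step $k$ of (S2). Interchange types 0 and 1 in the other shock. Put
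$$A_t(a,b):=z_{t-1}(a)P_t(a,b)g_t(b)/z_t(b).$$
We write $\bar\mu_t(a)$ for the mass of type $a$. When $h_s=1$ and $f_s$ depends only on the type, so do all $h_t$ and $f_t$.

**Lemma 10.** *There are absolute constants $c_1,\eta_0\in(0,1/8]$ such that the following hold.*

*(i) For all $t$ and all available types, $\bar\mu_t(a)\asymp z_t(a)$. If $s$ ends a period, then $\bar\mu_s(1)\in[4c_1,1-4c_1]$.*

*(ii) Let $s$ end a period, let $h_s=1$, and let $f_s$ be the indicator of type 1. During the last $3\eta_0\ell$ periods up to $s$, we have $h_t(a)\asymp1/z_t(a)$, and $f_t(a)$ is within $c_1/2$ of the class of $a$.*

*Proof.* In gaps and in (S1), let $A_t^\circ$ be the identity. At step $k$ of (S2), let it have ones on the diagonal, $A_t^\circ(1,2)=4^{1-k}$, and zeros elsewhere. In (S3), let its nonzero entries be $A_t^\circ(0,0)=1$ and $A_t^\circ(1,1)=A_t^\circ(2,1)=1/b_L$. Treat the other shock symmetrically. These matrices preserve classes, their product over a period is the identity, and all products of consecutive ones are uniformly bounded.

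Let $e_t$ be the largest entry of $|A_t-A_t^\circ|$. Direct calculation shows that $e_t\lesssim\gamma$ in gaps and in (S3). At step $k$ of (S1), $e_t\lesssim2^k\gamma$. At step $k$ of (S2), $e_t\lesssim2^{-k}/\ell$. Hence
$$\sum_{t\text{ in one period}}e_t\lesssim1/\ell.\tag{8}$$
Over any stretch with $\sum e_t\le1$, the products of the $A_t$ and of the $A_t^\circ$ differ by $O(\sum e_t)$.

In particular, the product $A$ over a period is $I+O(1/\ell)$. Its off-diagonal entries are $\gtrsim1/\ell$, as is seen by summing over paths that change type once in the gap. Over a period, the ratio $x=\bar\mu(1)/\bar\mu(0)$ is transformed by the increasing map
$$x\mapsto\frac{A(0,1)+xA(1,1)}{A(0,0)+xA(1,0)}.$$
This map preserves $[x_0,1/x_0]$ for a small absolute constant $x_0$, and $x$ starts at 1. Within a period, $\bar\mu_t/z_t$ is propagated by the $A_t$, up to normalisation. This proves (i).

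For (ii), use $z_th_t=A_{t+1}\cdots A_s1$ and $z_th_tf_t=A_{t+1}\cdots A_sf_s$. With $A^\circ$ in place of $A$, the first vector has entries in $[3/7,1]$, and the ratio of the second to the first is the class. The error is $O(\eta_0)$. ∎

Fix $\eta\in(0,\eta_0]$, and divide time into *blocks* of $\lfloor\eta\ell\rfloor$ periods. From now on, $\ell$ is large depending on $\eta$, while unmarked constants remain absolute. We assume that $T$ is a whole number of blocks and that
$$T\le\ell^{2.1},\qquad N\ge\ell^{8.5}.$$

Call a time $t$ *good* if all ratios $\mu_t(a)/\bar\mu_t(a)$ and $\tilde\mu_t(a)/\bar\mu_t(a)$ are within $c_1/4$ of one. Apply Lemma 6 to $\gamma$ plus the indicator of a type, noting that $\bar\mu_t(a)\gtrsim\gamma$. A union bound gives
$$\mathbb P(\text{some }t\le T\text{ is not good})\lesssim T^2\ell^2/n=o(\ell^{-2}).\tag{9}$$

### 5.2. Growth of the uncoupled set

The moves are independent and atomless. Almost surely, therefore, $X_t^i\ne\tilde X_t^{i'}$ whenever $i\ne i'$ and $t\ge1$. A new pair is coupled exactly when $I_t^j=\tilde I_t^j\notin U_{t-1}$, so (6) is an equality. Moreover,
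$$\text{given }\mathcal F_t,\quad|U_{t+1}\setminus\{1\}|\text{ is binomial with }n\text{ trials and mean}\asymp|U_t|.\tag{10}$$

Fix a *window* of three consecutive blocks, ending at $s$, and take $h_t,f_t$ as in Lemma 10(ii). At good times $t\le s$, both $F_t$ and $\tilde F_t$ lie in $[3c_1,1-3c_1]$. Within the window, $\bar H_t\lesssim1$ in gaps, and the sum of $\bar H_t$ over a period is $\lesssim\ell^2$. Define
$$u_t^1=\langle f_t\mathbb I_{U_t}\rangle_t,\qquad u_t^0=u_t-u_t^1,$$
$$K_t^a=n(u_t^a+\tilde u_t^a),\qquad K_t=K_t^0+K_t^1,\qquad D_t=n(F_t-\tilde F_t).$$
Thus $K_t$ is a weighted count of uncoupled particles. At gap times in the window, $K_t\asymp|U_t|$.

By Lemma 5,
$$K_t^a=\sum_{r<t}\Delta_r^a+Z_t^a,\tag{11}$$
where
$$\Delta_r^1=n(1-\theta_r)(F_r-u_r^1)+n(1-\tilde\theta_r)(\tilde F_r-\tilde u_r^1)\ge0,$$
and $\Delta_r^0\ge0$ is the same expression with $1-F_r$ and $u_r^0$, and their tilde versions. Write $\Delta_r=\Delta_r^0+\Delta_r^1$. The increment $Z_t^a-Z_{t-1}^a$ is the sum of two terms:

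- a martingale increment with conditional variance at most $2\bar H_t(K_{t-1}+\Delta_{t-1})$;
- a remainder with conditional mean absolute value at most $10\bar H_t$.

Call a time in the window *regular* if it is good and $K_t\le2\ell^8$. At such times $u_t+\tilde u_t=o(1)$.

**Lemma 11.** *Let $t<s$ be regular.*

*(i) We have $\Delta_t\asymp|\Omega_t-\tilde\Omega_t|\lesssim|U_t|\lesssim K_t$. If there are two types at time $t$, with $z_t(a)\ge1$ and $K_t^a\ge c_1K_t$, then the two filters together have $\gtrsim K_t$ uncoupled particles of type $a$.*

*(ii) The increment $D_{t+1}-D_t$ is a martingale increment $\mathcal M_{t+1}$, with $\mathbb E_t\mathcal M_{t+1}^2\lesssim\bar H_{t+1}K_t$, plus a remainder of conditional mean absolute value at most $10\bar H_{t+1}$.*

*(iii) If $t+1$ is a gap step, then $\mathbb E_t|\Omega_{t+1}-\tilde\Omega_{t+1}|\ge c|D_t|-C$. If also $K_t\ge1$, then $\mathbb E_t|\mathcal M_{t+1}|\gtrsim\sqrt{K_t}$.*

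*(iv) If $t+1$ is the first step of (S2) in a shock favouring $a$, with $K_t^a\ge c_1K_t$ and $K_t\ge\ell^2$, then $\mathbb E_t|\mathcal M_{t+1}|\gtrsim\ell\sqrt{K_t}$.*

*Proof.* (i) All weights $\omega$ are $\asymp1$, and $\mu_t(h_t)\asymp1$. An uncoupled particle of type $a$ therefore contributes $\asymp1/z_t(a)\gtrsim1$ to $K_t$. Also
$$(1-\theta_t)+(1-\tilde\theta_t)=|\Omega_t-\tilde\Omega_t|/(\Omega_t\vee\tilde\Omega_t).$$
This gives the first claim. For the second, Lemma 10(ii) shows that the other type contributes at most $c_1K_t/2$ to $K_t^a$.

(ii) By Lemma 5, $\mathcal M_{t+1}=\sum_{j\ge2}(Y^j-\tilde Y^j)$, where $Y^j=H_{t+1}^j(f_{t+1}(X_{t+1}^j)-F_t)$. Uncoupled pairs contribute at most $2\bar H_{t+1}(K_t+\Delta_t)$ to the variance. On coupled pairs,
$$\frac{\tilde H_{t+1}}{H_{t+1}}=\frac{\tilde\Omega_t(1-\tilde u_t)}{\Omega_t(1-u_t)}=1+O(K_t/n).$$
Moreover $|F_t-\tilde F_t|\le u_t+\tilde u_t$, since the coupled particles have the same weighted mean in both filters. Coupled pairs thus contribute $\lesssim\bar H_{t+1}K_t^2/n\lesssim\bar H_{t+1}K_t$.

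(iii) The function $Q_{t+1}1$ differs between the two types by at least $c$. Since $h_t(0)\asymp h_t(1)$, we also have $|F_t-\tilde F_t|\lesssim|\mu_t(1)-\tilde\mu_t(1)|$. The first claim follows from (4) and Jensen's inequality.

For the second claim, condition on everything drawn at step $t+1$, except the positions of the uncoupled $X_{t+1}^j$ within their intervals. The halves in which these fall are independent fair coins. Changing half multiplies or divides $Y^j$ by 3. Furthermore $|Y^j|\gtrsim1/z_{t+1}(b)$ for a particle of type $b$, because $|f_{t+1}-F_t|\ge2c_1$. Khintchine's inequality gives
$$\mathbb E_t|\mathcal M_{t+1}|\gtrsim\mathbb E_t\Big(\sum_{j\in U_{t+1}\setminus\{1\}}(Y^j)^2\Big)^{1/2}.\tag{12}$$
A binomial variable with mean $x\gtrsim1$ has expected square root $\gtrsim\sqrt x$. The claim follows from (10), since $|U_t|\asymp K_t$ before a gap step.

(iv) Inequality (12) holds here too. By (i) and (10), the number of new uncoupled pairs with $X_{t+1}^j$ of type 2 is binomial with mean $\gtrsim K_t/\ell^2$. Each of them has $|Y^j|\gtrsim\ell^2$. ∎

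So $K$ drives the fluctuations of $D$, while $|D|$ drives the drift of $K$. The next lemma turns this feedback into a bound on the doubling time of $K$.

Let $\sigma$ be a stopping time at which the system is regular, and put $k=K_\sigma$. A *stage* runs from $\sigma$ until the first later time $t$ at which one of the following occurs:

- $K_t\ge2k$;
- $t$ is not regular;
- $t$ reaches a deadline;
- $|Z_t^a-Z_\sigma^a|>k/4$ for some $a$, in which case the stage *fails*.

A stage of *scale* $p=1$ starts in a gap, and its deadline is the end of that gap. A stage of scale $p=\ell$ has deadline $s$.

**Lemma 12.** *There is an absolute $k_0$ such that, if $k\ge k_0p^2$, then given $\mathcal F_\sigma$ the expected duration of the stage is $\lesssim p+(k/p)^{1/3}$, and its probability of failure is $\lesssim p^2/k+(p/k)^{2/3}$.*

The proof is in Appendix A.

A *hole* of a pair of trajectories is a time at which they differ. A block is *$r$-marked* if at least $r$ of its gaps have a hole in their first half.

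**Lemma 13.** *There are an absolute $c_2\in(0,1)$ and a constant $\chi=\chi(\eta)>0$ with the following property. Suppose that the first block of the window is $r$-marked for the references. With probability at least $(1-2\eta)(1-(1-c_2)^r)$, the two filters together have at least $\chi\ell^7$ uncoupled particles of each type at every gap time of the third block.*

*Proof.* We first define an event on which growth, once achieved, persists. Lemma 8 gives $\mathbb E(K_{t-1}+\Delta_{t-1})\lesssim T^2\ell^3\le\ell^{7.2}$. Also $\bar H_t\lesssim\ell^2$ for all $t\le s$. The martingale part of $Z_s^a$ thus has variance $\lesssim\ell^{11.3}$, and the remainders have total mean absolute value $\lesssim\ell^{4.1}$.

By Doob's and Markov's inequalities, (9) and (11), the following event $\mathcal G$ has probability $1-o(1)$: all times $t\le s$ are good, $\sum_{t<s}\Delta_t\le\ell^8$, and $|Z_t^a|\le\ell^6$ for all $t\le s$ and both $a$.

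On $\mathcal G$, all times in the window are regular, and $\Delta_t^a\ge2c_1\Delta_t$ for all $t<s$. Hence (11) gives
$$K_t^a\ge2c_1\max_{t'\le t}K_{t'}-2\ell^6,\qquad a=0,1.\tag{13}$$

Next, let $\sigma_1$ be the first time in the window that is irregular or has $K_t\ge\ell^{5/2}$. Consider a hole $t$ of the references in the first half of a gap, and condition on $\mathcal F_t$ with $\sigma_1>t$. Since $1\in U_t$, (10) gives $K_{t+1}\ge k_0$ with probability at least a constant depending only on $k_0$.

From there, run successive stages of scale 1 until $\sigma_1$, a failure or the deadline. Their starting levels at least double. By Lemma 12, the total failure probability is $\lesssim k_0^{-2/3}$, which is at most $1/4$ after enlarging $k_0$. The expected total duration is $\lesssim\ell^{5/6}=o(\ell)$, so the deadline is reached with probability $o(1)$.

Thus $\sigma_1$ occurs by the end of this gap with conditional probability at least an absolute constant $c_2$. Using the $r$ marked gaps in turn, $\sigma_1$ lies in the first block with probability at least $1-(1-c_2)^r$.

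If $\sigma_1$ is regular, run successive stages of scale $\ell$ from it, until $K\ge\chi_0\ell^7$, an irregular time, a failure or the deadline. The total failure probability is $\lesssim\ell^{-1/2}$, and the expected total duration is $\lesssim\ell\log\ell+\chi_0^{1/3}\ell^2$. A block has length at least $\eta\ell^2/2$. Choose $\chi_0=\chi_0(\eta)$ so that the duration exceeds one block with probability at most $\eta/2$.

With the probability stated in the lemma, therefore, $\mathcal G$ holds and $K$ reaches $\chi_0\ell^7$ by the end of the second block. By (13), we then have $K_t^a\ge c_1(K_t\vee\chi_0\ell^7)$ for both $a$ throughout the third block. Apply Lemma 11(i). ∎

### 5.3. The backward pass

We now show that holes reappear two blocks to the right, and that they can be carried back to the first block at a controlled cost.

**Lemma 14.** *Given a forward pass as in Lemma 13, the number of gaps of the third block in whose first half the outputs have a hole stochastically dominates*
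$$\mathrm{Binom}\big(\lfloor\eta\ell\rfloor,\;1-\exp(-c\chi\ell^8/N)\big).$$

*Proof.* Let $t$ and $t+1$ lie in the first half of such a gap, and condition also on the indices after time $t$. Suppose that the outputs agree at $t+1$, at a point of type $a$. Each backward kernel then gives mass $\gtrsim1/N$ to each of its particles of type $a$. So $J_t$ or $\tilde J_t$ belongs to $U_t$ with probability $\gtrsim\chi\ell^7/N$, and in that case $t$ is a hole. There are $\ell/2-1$ such attempts in each gap, and the bounds hold whatever happened at later times. ∎

**Lemma 15.** *Suppose that the references have a hole $t$ in the first half of a gap. With probability at least $c\,\ell^{-4}N^{-1}\exp(-CT/\ell^2)$, the outputs differ at all times $1{:}t$.*

*Proof.* By (10), there is an uncoupled pair with index $j\ge2$ at time $t+1$ with probability at least $c$. Its two moves are independent, so its types differ with conditional probability at least $\gamma$. By (9), with probability $\gtrsim\ell^{-2}$ such an index $j$ exists and all times are good. Given this forward pass, (2) shows that $J_{t+1}=\tilde J_{t+1}=j$ with probability $\gtrsim\ell^{-2}/N$.

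Since all times are good, a backward path goes from type $b$ at time $r$ to type $a$ at time $r-1$ with probability
$$\asymp\frac{A_r(a,b)}{\sum_{a'}A_r(a',b)}.$$
The denominator is $\gtrsim1$, and $A_r^\circ$ preserves classes. Hence both paths keep their classes at step $r$ with conditional probability at least $1-Ce_r$. By (8), they stay in different classes down to time 1 with probability at least $\exp(-CT/\ell^2)$. ∎

*Proof of Theorem 4.* Let $\Lambda=\lceil\eta^{-1}\log\ell\rceil$, and let $T$ consist of $2\Lambda+1$ blocks. Then $T\le6\Lambda\eta\ell^2=O(\ell^2\log\ell)$.

Fix $r$. Suppose that, whenever a block is $r$-marked for the references, the block two places to its right is $r$-marked for the outputs with probability at least $p_*$. Start with the first block $r$-marked. After $\Lambda$ iterations, the last block is $r$-marked with probability at least $p_*^\Lambda$. By Lemma 15, one more iteration can then make every time in the first block a hole.

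This cycle of $\Lambda+1$ iterations returns to the initial situation without coupling. Repeating it, and using $\log\ell\le\eta\Lambda$, gives
$$\varrho^{\Lambda+1}\ge p_*^\Lambda\,c\,\ell^{-4}N^{-1}e^{-C\eta\Lambda}\ge p_*^\Lambda\,\frac{\ell^9}N\,e^{-C'\eta\Lambda},\tag{14}$$
where $C'$ is absolute.

For (i), take $\eta=\eta_0$ and $r=1$. When $N\ge\ell^9$, Lemmas 13 and 14 give $p_*\ge c\ell^9/N$. Then (14) gives $\varrho\gtrsim\ell^9/N$.

For (ii), take $\eta$ small and choose $r$ with $(1-c_2)^r\le\eta$. Let $N=\lceil c'\ell^9\rceil$, with $c'<1$. As $\ell\to\infty$, the binomial law in Lemma 14 converges to a Poisson law with mean $c\eta\chi/c'$. Choose $c'$ so small that the binomial variable is at least $r$ with probability at least $1-\eta$, for all large $\ell$. Then $p_*\ge1-4\eta$, and (14) gives $\varrho\ge(1-4\eta)e^{-C'\eta}$. This exceeds $1/\beta$ when $\eta$ is small enough. ∎

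## Appendix A. Duration of a stage

*Proof of Lemma 12.* We work conditionally on $\mathcal F_\sigma$. Let $\varsigma$ be the end of the stage, which is bounded, and put $d=p+\mathbb E(\varsigma-\sigma)$. Choose $a$ with $K_\sigma^a\ge k/2$. Every time $\sigma\le t<\varsigma$ is regular, and by (11) it satisfies
$$K_t<2k,\qquad K_t^a\ge k/4\ge c_1K_t.$$
At both scales, $\sum_{\sigma<t\le\varsigma}\bar H_t\lesssim p(p+\varsigma-\sigma)$.

By (11) and Lemma 11(i)–(ii), the martingale parts of $Z^0$, $Z^1$ and $D$ accumulate variance $\lesssim kpd$ during the stage. Their remainders have total mean absolute value $\lesssim pd$. The failure probability is therefore $\lesssim pd/k$, and it remains to prove that
$$d\lesssim p+(k/p)^{1/3}.\tag{15}$$

If $p=1$, call every step in $(\sigma,\varsigma]$ *active*. If $p=\ell$, call a step in $(\sigma,\varsigma]$ active when it is the first step of (S2) in a shock favouring $a$. Let $\nu$ be one plus the expected number of active steps, so that $\nu\asymp d/p$. Put $y=p\sqrt k$. By Lemma 11(iii)–(iv), $\mathbb E_{t-1}|\mathcal M_t|\gtrsim y$ at every active step.

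Take $x\ge\lambda y$, where $\lambda\ge1$ will be a large absolute constant. We count the active steps with $|D_{t-1}|>x$ and with $|D_{t-1}|\le x$ separately.

*Steps with $|D_{t-1}|>x$.* Applying (11) at time $\varsigma-1$, and using $\Delta_{\varsigma-1}\lesssim k$, gives
$$\sum_{\sigma\le t<\varsigma}|\Omega_t-\tilde\Omega_t|\lesssim\sum_{\sigma\le t<\varsigma}\Delta_t\lesssim k.$$
For $\sigma<t\le\varsigma$, (10) shows that $|U_t|$ has conditional mean and variance $\lesssim k$. Hence
$$\mathbb E|\Omega_\varsigma-\tilde\Omega_\varsigma|\lesssim\mathbb E|U_\varsigma|\lesssim k+\sqrt{kd}\lesssim k+d.$$
By Lemma 11(iii),
$$\mathbb E\sum_{\text{gap steps }t\in(\sigma,\varsigma]}|D_{t-1}|\lesssim k+d.\tag{16}$$

If $p=\ell$, each active step $t$ except the last is followed, within $2\ell$ steps, by a complete gap inside the stage. By Lemma 11(ii) and Doob's inequality, at an active step $t$,
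$$\mathbb E_{t-1}\max_{t\le t'\le(t+2\ell)\wedge\varsigma}|D_{t'}-D_{t-1}|\lesssim p\sqrt k+p^2\lesssim y.$$
Compare $|D_{t-1}|$ with the average of $|D_{t'-1}|$ over the steps $t'$ of that gap, and use (16). This shows that the expected sum of $|D_{t-1}|$ over all active steps but the last is $\lesssim k/p+\nu y$. If $p=1$, the same bound follows directly from (16). In both cases,
$$\mathbb E\,\#\{\text{active }t:|D_{t-1}|>x\}\le1+C\Big(\frac k{px}+\frac\nu\lambda\Big).\tag{17}$$

*Steps with $|D_{t-1}|\le x$.* We use a discrete form of Tanaka's occupation time argument. Let $\Psi$ be the even convex $C^1$ function with $\Psi(0)=0$, with $\Psi''=1$ on $(-2x,2x)$, and with $\Psi''=0$ outside. It is $2x$-Lipschitz. For $|z|\le x$,
$$\Psi(z+b)-\Psi(z)-\Psi'(z)b\ge\phi(|b|),\qquad\phi(r):=\int_0^r(r'\wedge x)\,\mathrm dr',$$
and $\phi$ is convex and increasing.

By Jensen's inequality, $\mathbb E_{t-1}\Psi(D_{t-1}+\mathcal M_t)-\Psi(D_{t-1})$ is always nonnegative. At active steps with $|D_{t-1}|\le x$, it is at least $\phi(cy)\gtrsim y^2$. Sum over the stage, bounding the effect of each remainder by $2x$ times its absolute value. We obtain
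$$y^2\,\mathbb E\,\#\{\text{active }t:|D_{t-1}|\le x\}\lesssim x\big(\mathbb E|D_\varsigma-D_\sigma|+pd\big)\lesssim x\big(y\sqrt\nu+p^2\nu\big).\tag{18}$$

Combining (17) and (18), with $y^2=p^2k$, gives
$$\nu\le2+C\Big(\frac k{px}+\frac\nu\lambda+\frac xy\sqrt\nu+\frac xk\,\nu\Big).$$
Choose $x=\lambda y+(k^2p)^{1/3}$. Then $x/k\le\lambda k_0^{-1/2}+k_0^{-1/3}$. Taking first $\lambda$ and then $k_0$ large, we can absorb the terms linear in $\nu$ into the left side. Thus
$$\nu\lesssim1+\frac k{px}+\frac{x^2}{y^2}\lesssim1+\frac{(k/p)^{1/3}}p,$$
which is (15). ∎
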